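# Limits of efficient correlated noise modeling

Claude

*Autonomous unpublished manuscript*

## Interleaved calibrations: fast solving for rough kernels, hardness for smooth kernels

**Abstract.** Astronomical time series often combine temporally correlated noise with calibration errors shared by groups of measurements. The S+LEAF model handles both at linear cost, provided that the members of each group are close together in the time ordering.

We determine how far this proviso can be removed when solving with the covariance matrix or computing the $\chi^2$. For every fixed kernel of the *celerite* family with a nonzero damped part, the answer is decided by the slope of the kernel at zero lag.

If the slope is nonzero, we give a randomized algorithm for arbitrary times, error bars, and groups. For $n$ measurements, it uses $n^{1+o(1)}$ arithmetic operations, times a factor logarithmic in the accuracy and in the signal-to-noise ratio. It does not compute the determinant.

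If the slope vanishes, solving is as hard as solving a general sparse linear system. A polynomially conditioned system with $N$ nonzero coefficients reduces to at most $6N$ measurements, with equal error bars, groups of two, and a polynomial signal-to-noise ratio.

In both cases, we also show unconditionally that an S+LEAF representation can require a rank plus mean bandwidth of order $n$, in every ordering of the data.

## 1. Introduction

The noise in an astronomical time series usually has several origins. Stellar variability and instrumental drifts correlate measurements that are close in time. Calibration errors correlate measurements that were reduced with the same calibration product. If measurement $i$ is taken at time $t_i$, has error bar $\sigma_i$, and uses calibration $g(i)$, the covariance matrix is

$$
C_{i,j}=k(t_i-t_j)+\Sigma_{i,j},\qquad
\Sigma_{i,j}=\sigma_i^2\delta_{i,j}+\tau_{g(i)}^2\,\delta_{g(i),g(j)}, \tag{1}
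$$

where $k$ is a stationary kernel and $\tau_g^2$ is the variance of calibration $g$.

Each of the two terms is easy to handle alone. The matrix $\Sigma$ can be inverted group by group. If $k$ is a sum of damped sinusoids, its matrix is semiseparable and can be factorized at linear cost (Rybicki & Press 1995; Ambikasaran 2015; Foreman-Mackey et al. 2017).

Delisle et al. (2020) treated the sum with their S+LEAF model. An S+LEAF matrix is a semiseparable matrix of rank $r$ plus a symmetric matrix whose row $i$ extends $b_i$ places to the left of the diagonal. Its factorization costs $O\big((r^2+r\overline b+\overline{b^2})n\big)$, where bars denote means. This suits nightly calibrations, which are shared by a few consecutive measurements. Later work has extended fast inference to several observables (Delisle et al. 2022), overlapping exposures (Rubenzahl et al. 2026), and two-dimensional datasets (Fortune et al. 2026).

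However, groups can be *interleaved*. For instance, an error attached to a detector pixel reappears whenever the target returns to that pixel. The same algebra occurs in map-making, where $g(i)$ is a sky pixel and preconditioned iterations are standard (e.g., Szydlarski et al. 2014). For arbitrary groups, conjugate gradients solve a system with the matrix of Eq. (1) in $O(n^2)$ exact operations. We know of no earlier subquadratic guarantee for general *celerite* kernels whose dependence on the signal-to-noise ratio is only logarithmic.

Two lines of research are relevant to this question. Systems involving graph Laplacians can be solved at nearly linear cost (Spielman & Teng 2014; Kyng & Sachdeva 2016). Such matrices arise in regression with two crossed families of offsets (Jochmans & Weidner 2019), and they precondition elliptic problems (Boman et al. 2008). On the other hand, slight generalizations of Laplacians are as hard as general sparse systems (Kyng & Zhang 2017; Ding et al. 2022). For general systems with $N$ nonzero coefficients and polynomial condition number, the best worst-case cost we know of is essentially quadratic in $N$. This was recently achieved in bit operations as well (Kelner 2026).

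In this article, we place every fixed *celerite* kernel with a nonzero damped part on one side of this divide. When the process is not mean-square differentiable, approximate solving has an almost linear arithmetic cost for all groups. This includes kernels whose spectrum has zeros, for which the natural Laplacian preconditioner fails and we use a new subsampling inequality. When the process is differentiable, interleaved calibrations can encode a general sparse system, with a constant factor increase in size.

In Sect. 2, we define the model and show that reordering the data cannot restore a small S+LEAF representation. We give the algorithm in Sect. 3 and the hardness reduction in Sect. 4. We classify some common noise models in Sect. 5 and conclude in Sect. 6.

## 2. The interleaved calibration noise model

We fix notation in Sect. 2.1, define the two classes of kernels in Sect. 2.2, and bound the size of S+LEAF representations in Sect. 2.3.

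### 2.1. Notation and cost model

The times are distinct, all $\sigma_i$ and $\tau_g$ are positive, and the labels $g(i)$ are arbitrary. For a vector of residuals $y$, we have

$$
\chi^2=y^{\mathrm T}C^{-1}y,\qquad \ln\mathcal L=-\tfrac12\chi^2-\tfrac12\ln\det(2\pi C).
$$

*Solving to accuracy $\varepsilon$* means finding $x$ such that

$$\|x-C^{-1}y\|_C\le\varepsilon\|C^{-1}y\|_C,$$

where $\|x\|_C^2=x^{\mathrm T}Cx$. We measure the signal-to-noise ratio by $\rho=k(0)/\min_i\sigma_i^2$.

We count exact real operations, including elementary functions and random draws. The kernel is fixed, and $c$ denotes a positive constant that depends only on the kernel and may change between occurrences. Implied constants may also depend on the kernel, and $\tilde O$ hides powers of $\ln n$. We write $A\preceq B$ when $B-A$ is positive semidefinite. A matrix indexed by a subset is padded with zeros when needed.

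### 2.2. Rough and smooth kernels

We consider kernels $k=k_{\rm d}+k_{\rm u}$. The damped part $k_{\rm d}$ is a nonzero, even, positive semidefinite kernel of the form

$$
k_{\rm d}(\Delta)=\sum_s\big(\alpha_s(\Delta)\cos\nu_s\Delta+\beta_s(\Delta)\sin\nu_s\Delta\big)e^{-\lambda_s\Delta}\qquad(\Delta\ge0). \tag{2}
$$

The sum is finite, $\lambda_s>0$, and $\alpha_s,\beta_s$ are polynomials. Constant polynomials give the *celerite* terms, and higher degrees include the half-integer Matérn kernels. All these kernels are semiseparable with a fixed rank.

The undamped part $k_{\rm u}$ is a finite sum of cosines with nonnegative amplitudes. Its matrix is $UU^{\mathrm T}$, where $U$ has $O(1)$ columns. In the excluded case $k_{\rm d}=0$, the Woodbury identity already gives a linear cost.

The spectral density $S(\omega)=\int k_{\rm d}(\Delta)e^{-i\omega\Delta}\,d\Delta$ is an even, nonnegative rational function without real poles. Integration by parts gives

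$$
S(\omega)=-2k'(0^+)\,\omega^{-2}+O(\omega^{-4}), \tag{3}
$$

so that $k'(0^+)\le0$. We call $k$ **rough** if $k'(0^+)<0$ and **smooth** if $k'(0^+)=0$. The smooth kernels are those whose process is mean-square differentiable.

### 2.3. Size of S+LEAF representations

The S+LEAF format cannot accommodate arbitrary groups efficiently, even approximately.

**Proposition 1.** *For every rough or smooth kernel, there are arbitrarily large instances of Eq. (1), with groups of two, having the following property. In every ordering of the measurements, every S+LEAF matrix within $k_{\rm d}(0)/2$ of $C$ in operator norm satisfies $r+\overline b\ge n/c$.*

The proof is given in Appendix A. On these instances, the S+LEAF cost bound is at least cubic in $n$.

## 3. Solving with rough kernels

**Theorem 1.** *Fix a rough kernel, and let $n\ge2$ and $0<\varepsilon<1/2$. For any instance of Eq. (1), a randomized algorithm builds a representation of a symmetric matrix $Y$ such that, with probability at least $1-1/n$,*

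$$
(1-\varepsilon)C^{-1}\preceq Y\preceq(1+\varepsilon)C^{-1}. \tag{4}
$$

*The construction, and each subsequent product $Yy$, cost*

$$
n\,e^{O(\sqrt{\ln n})}\ln\frac{2+\rho}{\varepsilon}
$$

*operations. If $S$ has no real zero, the exponential factor can be replaced by $(\ln n)^{O(1)}$.*

In particular, $Yy$ is a solution to accuracy $\varepsilon$, and $y^{\mathrm T}Yy$ gives the $\chi^2$ with relative error at most $\varepsilon$.

We prove the subsampling inequality in Sect. 3.1, recall two algorithmic tools in Sect. 3.2, and assemble the solver in Sects. 3.3 and 3.4.

### 3.1. A subsampling inequality

The real zeros of $S$ are symmetric about the origin and have even multiplicities. Let $Q$ be the monic real polynomial for which $|Q(i\omega)|^2$ has exactly these zeros, with the same multiplicities, and no others. We denote its degree by $q$. Since $k$ is rough, Eq. (3) gives

$$
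\frac1c\,\frac{|Q(i\omega)|^2}{(1+\omega^2)^{q+1}}\le S(\omega)\le c\,\frac{|Q(i\omega)|^2}{(1+\omega^2)^{q+1}}. \tag{5}
$$

For functions on the real line, we use the norms

$$
\|u\|_{H^j}^2=\frac1{2\pi}\int(1+\omega^2)^j|\hat u|^2\,d\omega,\qquad
\|u\|_k^2=\frac1{2\pi}\int\frac{|\hat u|^2}{S}\,d\omega .
$$

Writing $\partial$ for the time derivative, we deduce from Eq. (5) that

$$
\|u\|_{H^1}\le c\|u\|_k,\qquad \|Q(\partial)w\|_k\le c\|w\|_{H^{q+1}}. \tag{6}
$$

For a finite set of times $T$, let $K_T$ and $E_T$ be the matrices of the kernels $k_{\rm d}$ and $\frac12e^{-|\Delta|}$. Both are positive definite, since their spectral densities are positive almost everywhere. These two kernels reproduce the norms $\|\cdot\|_k$ and $\|\cdot\|_{H^1}$, so

$$
x^{\mathrm T}K_T^{-1}x=\min_{u|_T=x}\|u\|_k^2,\qquad
x^{\mathrm T}E_T^{-1}x=\min_{u|_T=x}\|u\|_{H^1}^2. \tag{7}
$$

It follows that, for any $T'\subset T$,

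$$
E_T^{-1}\preceq cK_T^{-1},\qquad K_{T'}^{-1}\preceq K_T^{-1}. \tag{8}
$$

If $q=0$, we also have $K_T^{-1}\preceq cE_T^{-1}$. If $S$ has zeros, the two norms are no longer equivalent, and we compensate by keeping the true kernel on a subsample.

**Proposition 2.** *Let $k$ be rough and let $m\ge2$ be an integer. Let $T'$ consist of the $m$-th, $2m$-th, ... elements of $T$ in increasing order ($T'$ may be empty). Then*

$$
K_T^{-1}\preceq c\,m^2\big(E_T^{-1}+K_{T'}^{-1}\big), \tag{9}
$$

*where $c$ depends neither on $m$ nor on the times.*

The proof uses the following local statement, established in Appendix B.

**Lemma 1.** *Let $J$ be a closed interval of length at most 2, let $Z\subset J$ have fewer than $m$ points, and let $f\in H^1(\mathbb R)$ be supported in $J$. There is a function $w$ supported in $J$ such that $Q(\partial)w=f$ on $Z$ and $\|w\|_{H^{q+1}}\le cm\|f\|_{H^1}$.*

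*Proof of Proposition 2.* Given $x$, let $u_1$ be its interpolant on $T$ with least $H^1$ norm. Let $u_2$ be its interpolant on $T'$ with least norm $\|\cdot\|_k$. The difference $f=u_1-u_2$ vanishes on $T'$, and Eq. (6) gives

$$\|f\|_{H^1}\le\|u_1\|_{H^1}+c\|u_2\|_k.$$

We multiply $f$ by the piecewise linear partition of unity with nodes at the integers, and cut each product at the points of $T'$. This yields a locally finite decomposition $f=\sum_Jf_J$ with

$$\sum_J\|f_J\|_{H^1}^2\le c\|f\|_{H^1}^2.$$

Each $f_J$ is supported in an interval $J$ of length at most 2, whose interior contains fewer than $m$ points of $T$. No point is interior to more than two of these intervals.

We apply Lemma 1 to each $f_J$, with $Z$ the set of points of $T$ interior to $J$. The resulting $Q(\partial)w_J$ agrees with $f_J$ on all of $T$, since both functions are continuous and vanish outside $J$. By the bounded overlap, $w=\sum_Jw_J$ satisfies $\|w\|_{H^{q+1}}\le cm\|f\|_{H^1}$.

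Therefore $u_2+Q(\partial)w$ interpolates $x$ on $T$, and by Eq. (6),

$$\|u_2+Q(\partial)w\|_k\le cm\big(\|u_1\|_{H^1}+\|u_2\|_k\big).$$

Squaring and using Eq. (7) proves Eq. (9). ∎

The exponent in Eq. (9) is what makes a recursion possible. A condition number $O(m^2)$ requires $O(m)$ iterations, and the subsample is $m$ times smaller.

### 3.2. Network matrices and Chebyshev iteration

We call a positive definite matrix a *network matrix* if its quadratic form is a nonnegative combination of terms $x_i^2$ and $(x_i-x_j)^2$. Equivalently, it is the Laplacian of a connected weighted graph, with the row and column of one ground vertex removed.

The matrix $E_T^{-1}$, which is tridiagonal (Rybicki & Press 1995), is an example. For sorted times with gaps $d_i=t_{i+1}-t_i$, minimizing Eq. (7) on each gap gives

$$
x^{\mathrm T}E_T^{-1}x=x_1^2+x_n^2+\sum_{i<n}\left[\frac{(x_{i+1}-x_i)^2}{\sinh d_i}+(x_i^2+x_{i+1}^2)\tanh\frac{d_i}2\right].
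$$

We use two known results.

**Approximate partial Cholesky decomposition** (Durfee et al. 2017, Sects. 2.2 and 5; see also Li & Zhang 2018, Sect. 3). Let $H$ be a network matrix with $\mu\le n^{O(1)}$ nonzero entries, and let $V$ be any subset of its indices. In $\tilde O(\mu)$ operations, and with failure probability at most $n^{-2}$, one can compute a decomposition satisfying

$$
H\preceq L\begin{pmatrix}D&0\\0&H'\end{pmatrix}L^{\mathrm T}\preceq3H,\qquad
L=\begin{pmatrix}L_1&0\\L_2&I\end{pmatrix}. \tag{10}
$$

The last block is indexed by $V$. The matrix $D$ is positive and diagonal. The matrix $L$ is invertible, triangular in a suitable ordering, and has $\tilde O(\mu)$ nonzero entries. Finally, $H'$ is a network matrix with $\tilde O(|V|)$ nonzero entries. This is the published statement for Laplacians at constant accuracy, after rescaling, with the ground vertex kept and then deleted.

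**Chebyshev iteration** (e.g., Spielman & Teng 2014). Let $M$ be positive definite, and let $X$ be symmetric with $\alpha M^{-1}\preceq X\preceq\beta M^{-1}$ for known $\alpha,\beta>0$. For $0<\delta<1$, using $O\big(\sqrt{\beta/\alpha}\,\ln(2/\delta)\big)$ products with $M$ and $X$, one can apply a fixed symmetric matrix lying between $(1-\delta)M^{-1}$ and $(1+\delta)M^{-1}$.

### 3.3. Multilevel decomposition

Let $T$ be the set of all observation times. We introduce one variable $z_g$ per calibration, and define the network matrix $H_{\rm cal}$ by the quadratic form

$$
\sum_i\frac{(x_i-z_{g(i)})^2}{\sigma_i^2}+\sum_g\frac{z_g^2}{\tau_g^2}. \tag{11}
$$

It has $O(n)$ nonzero entries, and the minimum of Eq. (11) over $z$ is $x^{\mathrm T}\Sigma^{-1}x$.

We set $T_0=T$ and $H_0=H_{\rm cal}+E_T^{-1}$. As long as $T_j$ is nonempty, we let $T_{j+1}$ consist of every $m$-th point of $T_j$. We apply Eq. (10) to $H_j$ with $V=T_{j+1}$, and call the factors $L^{(j)}$, $D^{(j)}$, and $H_{j+1}$.

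There are $\ell\le1+\ln n/\ln m$ nonempty levels. All the decompositions succeed with probability at least $1-1/n$, which we assume from now on. Both $H_j$ and $L^{(j)}$ have $\tilde O(nm^{-j})$ nonzero entries.

We first check by induction that

$$
H_j\succeq E_{T_j}^{-1}. \tag{12}
$$

This is clear for $j=0$. To pass to the next level, we minimize quadratic forms over the variables outside $T_{j+1}$. The middle term of Eq. (10), which dominates $H_j$, becomes $H_{j+1}$. By Eq. (7), $E_{T_j}^{-1}$ becomes $E_{T_{j+1}}^{-1}$. This proves Eq. (12).

We now define $M_j=H_j+K_{T_j}^{-1}$ and

$$
B_j=L^{(j)}\begin{pmatrix}D^{(j)}&0\\0&M_{j+1}\end{pmatrix}L^{(j)\mathrm T}
=L^{(j)}\begin{pmatrix}D^{(j)}&0\\0&H_{j+1}\end{pmatrix}L^{(j)\mathrm T}+K_{T_{j+1}}^{-1}.
$$

The second equality follows from the block form of $L^{(j)}$. Equations (8), (9), (10), and (12) give

$$
\tfrac13B_j\preceq M_j\preceq c\,m^2B_j. \tag{13}
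$$

We use this in a recursive polynomial iteration, following the scheme of Axelsson & Vassilevski (1989) and Spielman & Teng (2014). Suppose that we can apply, at cost $W_{j+1}$, a symmetric matrix between $\frac12M_{j+1}^{-1}$ and $\frac32M_{j+1}^{-1}$. Two sparse triangular solves then give an approximation of $B_j^{-1}$ of the same quality.

A product with $M_j$ costs $\tilde O(nm^{-j})$. Indeed, $K_{T_j}$ is positive definite and semiseparable, so its inverse can be applied at linear cost (Foreman-Mackey et al. 2017). By Eq. (13), $O(m)$ Chebyshev steps give a symmetric matrix between $\frac12M_j^{-1}$ and $\frac32M_j^{-1}$. Hence

$$
W_j\le cm\big(\tilde O(nm^{-j})+W_{j+1}\big),\qquad W_\ell=0,
$$

which gives $W_0=\tilde O(nm\,c^{\ell})$. With $m=\lceil e^{\sqrt{\ln n}}\rceil$, we obtain

$$W_0=n\,e^{O(\sqrt{\ln n})}.$$

If $q=0$, we instead take $T_1$ empty. Since $K_T^{-1}\preceq cE_T^{-1}$, Eq. (13) then holds without the factor $m^2$, and $W_0=\tilde O(n)$.

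### 3.4. Solving and computing the $\chi^2$

Let $M=H_{\rm cal}+K_T^{-1}$. By Eq. (8), we have $M\preceq M_0\preceq cM$. One more Chebyshev iteration therefore approximates $M^{-1}$ within factors $1\pm\delta$, at cost $O(W_0\ln(2/\delta))$.

The block of $M^{-1}$ indexed by $T$ is $P=(\Sigma^{-1}+K_T^{-1})^{-1}$, and

$$
(\Sigma+K_T)^{-1}=\Sigma^{-1}-\Sigma^{-1}P\,\Sigma^{-1}. \tag{14}
$$

Products with $\Sigma^{-1}$ cost $O(n)$, by the Sherman–Morrison formula in each group. Let $Y_{\rm d}$ be the right-hand side of Eq. (14) with $P$ replaced by its approximation. Its error lies between $\pm\delta\,\Sigma^{-1}P\,\Sigma^{-1}$. Since $P\preceq\Sigma$ and $K_T\preceq nk(0)I\preceq n\rho\,\Sigma$, we have

$$
\Sigma^{-1}P\,\Sigma^{-1}\preceq\Sigma^{-1}\preceq(1+n\rho)(\Sigma+K_T)^{-1}.
$$

With $\delta=\varepsilon/(1+n\rho)$, the matrix $Y_{\rm d}$ thus approximates $(\Sigma+K_T)^{-1}$ within factors $1\pm\varepsilon$.

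Finally, we restore the undamped terms by setting

$$
Y=(Y_{\rm d}^{-1}+UU^{\mathrm T})^{-1}=Y_{\rm d}-Y_{\rm d}U(I+U^{\mathrm T}Y_{\rm d}U)^{-1}U^{\mathrm T}Y_{\rm d}.
$$

This requires $O(1)$ products with $Y_{\rm d}$. The matrix $Y^{-1}$ lies between $C/(1+\varepsilon)$ and $C/(1-\varepsilon)$, which is Eq. (4). This completes the proof of Theorem 1. ∎

## 4. Hardness with smooth kernels

**Theorem 2.** *Fix a smooth kernel. Let $A$ be an invertible $p\times p$ matrix, let $v\ne0$, and let $z=A^{-1}v$. Assume that $A$ and $v$ have $N$ nonzero entries in total, all with modulus in $[1/\kappa,1]$, and that $\|A^{-1}\|\le\kappa$.*

*Given $A$, $v$, $\kappa$, and $0<\varepsilon<1$, one can construct in $O(N)$ operations a tolerance $\theta$ and an instance of Eq. (1) with $n\le6N$, equal error bars $\sigma$, all $\tau_g=1$, and groups of exactly two, such that:*

1. *One solve to accuracy $\theta$, followed by $O(N)$ operations, gives every entry of $z$ within $\varepsilon$.*
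2. *Four values of $\ln\mathcal L$, or of $\chi^2$, each known within $\pm1$, give any chosen entry of $z$ within $\varepsilon$.*

*The time span, the inverse of the smallest time gap, $1/\sigma$, $1/\theta$, and the norms of the data vectors are polynomially bounded in $N$, $\kappa$, and $1/\varepsilon$.*

Suppose that, for a single smooth kernel, solving costs $n^\gamma$ up to powers of logarithms of these quantities, with $\gamma\ge1$. Then the general systems above can be solved at cost $N^\gamma$, up to powers of $\ln(N\kappa/\varepsilon)$.

A differentiable process is almost affine over three close times, so these three measurements impose one linear relation. Kyng & Zhang (2017) and Ding et al. (2022) showed that difference and averaging relations can express general integer systems, with a logarithmic overhead. We follow the same principle, but store real coefficients in the time gaps, which avoids that overhead.

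### 4.1. Encoding the linear system

Let $\hat A=(-v\,|\,A)/(2N)$, with columns numbered $0,\dots,p$. Its null space is spanned by $\hat z=(1,z)$. For a given column $j$, let $a_1,\dots,a_d$ be its nonzero entries, and set

$$f_0=1,\qquad f_l=f_{l-1}+a_l\in[\tfrac12,\tfrac32].$$

The measurements form clusters of two types, which we call *triples* and *hubs*. Each entry $a_l$ of column $j$ has a triple of measurements $(j,l,1)$, $(j,l,2)$, $(j,l,3)$, with respective *positions* $0$, $f_l$, $a_l$. These positions differ pairwise by at least $1/(2N\kappa)$. There is one hub for each row of $\hat A$, and one extra hub. Calibrations are shared as follows:

- For $l<d$, measurement $(j,l,3)$ is paired with $(j,l+1,1)$.
- Measurement $(j,l,2)$ is paired with a new measurement in the hub of the row containing $a_l$.
- Measurements $(j,1,1)$ and $(j,d,3)$ are each paired with a new measurement in the extra hub.

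Every measurement belongs to exactly one pair, and $n=4N+2(p+1)\le6N$.

For $x\in\mathbb R^n$, let $Gx$ list the sums of $x$ over each pair, its sums over each cluster, and its moments over each triple. A moment is the sum weighted by the positions.

For $\zeta\in\mathbb R^{p+1}$, we define $X\zeta\in\mathbb R^n$ to be $\zeta_j(f_{l-1},a_l,-f_l)$ on triple $(j,l)$. Each hub measurement receives the opposite of the value of its partner. All pair sums, triple sums, and moments of $X\zeta$ vanish. The sum over the hub of row $i$ is $-(\hat A\zeta)_i$, and the sum over the extra hub is $\sum_i(\hat A\zeta)_i$. Hence $x^*=X\hat z$ satisfies $Gx^*=0$.

**Lemma 2.** *For some $\Lambda=c\kappa N^4\ge1$, every $x$ orthogonal to $x^*$ satisfies $\|x\|\le\Lambda\|Gx\|$.*

*Proof.* Set $\delta=\|Gx\|_\infty$ and $\zeta_j=x_{(j,1,1)}$. Consider a triple $(j,l)$ with values $x_1,x_2,x_3$, sum $e$, and moment $e'=f_lx_2+a_lx_3$. Eliminating $x_3$ gives

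$$f_{l-1}x_2=a_lx_1+e'-a_le,$$

and therefore

$$
(x_1,x_2,x_3)=\frac{x_1}{f_{l-1}}\,(f_{l-1},a_l,-f_l)+O(\delta).
$$

By the pair sums, $x_1/f_{l-1}$ changes by $O(\delta)$ from one triple of a column to the next. Thus $\|x-X\zeta\|_\infty=O(N\delta)$, and the hub sums give $\|\hat A\zeta\|_\infty=O(N^2\delta)$.

Now $\zeta-\zeta_0\hat z=(0,\,2NA^{-1}\hat A\zeta)$ has entries $O(\kappa N^{7/2}\delta)$. The map $X$ increases the maximum norm by a factor of at most $3/2$. Hence $\|x-\zeta_0x^*\|=O(\kappa N^4\delta)$. Since $x$ is orthogonal to $x^*$, this quantity is at least $\|x\|$. ∎

### 4.2. Choice of the times and error bars

We number the clusters $\mu=1,2,\dots$ and place cluster $\mu$ near time $\mu R$, where $R\ge4$ is a constant chosen below. Let $0<h\le n^{-2}$. A triple measurement with position $s$ is taken at time $\mu R+hs$. The $l$-th measurement of a hub is taken at time $\mu R+lh^2$, which is within $h^{3/2}$ of $\mu R$.

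Let $\xi$ be a centered process with kernel $k$. Since $k$ is smooth, it is twice differentiable and $k''$ is Lipschitz. Thus $\xi'(t+s)-\xi'(t)$ has variance $O(|s|)$, and

$$\xi(t+s)-\xi(t)-s\,\xi'(t)$$

has standard deviation $O(|s|^{3/2})$. Let $e_\mu$ and $e'_\mu$ be the sum and moment of $x$ over cluster $\mu$, with $e'_\mu=0$ for hubs. We obtain

$$
\sum_ix_i\xi(t_i)=\sum_\mu\big(e_\mu\,\xi(\mu R)+h\,e'_\mu\,\xi'(\mu R)\big)+\text{remainder}, \tag{15}
$$

where the remainder has standard deviation at most $ch^{3/2}\sqrt n\,\|x\|$.

The joint covariance matrix of the variables $\xi(\mu R)$ and $\xi'(\mu R)$ dominates the one obtained with $k_{\rm d}$ alone. The latter has diagonal blocks $\operatorname{diag}(k_{\rm d}(0),-k_{\rm d}''(0))$, which are positive definite because $S\neq0$. Its other blocks decay exponentially with the distance between clusters. For a large enough $R$, depending only on $k$, all its eigenvalues are therefore at least $1/c$.

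We take $\tau_g=1$ and write $|x|_*^2=x^{\mathrm T}(C-\sigma^2I)x$. This is the variance of Eq. (15) plus the sum of the squared pair sums. By the triangle inequality,

$$
|x^*|_*\le ch^{3/2}\sqrt n\,\|x^*\|,\qquad
|x|_*\ge\frac hc\|Gx\|-ch^{3/2}\sqrt n\,\|x\|. \tag{16}
$$

Given $0<\eta<1$, we choose

$$
h=\left(\frac{\eta}{c_1n\Lambda^2}\right)^2,\qquad\sigma^2=h^{5/2}, \tag{17}
$$

with $c_1$ a large constant. By Lemma 2, the second bound in Eq. (16) is then at least $h\|x\|/(2c\Lambda)$ for $x\perp x^*$. The positive semidefinite matrix $\Phi=C/\sigma^2-I$ consequently satisfies

$$
x^{\mathrm T}\Phi x\le\eta\|x\|^2\quad(x\parallel x^*),\qquad
x^{\mathrm T}\Phi x\ge\|x\|^2/\eta\quad(x\perp x^*). \tag{18}
$$

**Lemma 3.** *If $\Pi$ is the orthogonal projector onto the span of $x^*$, then $\|\sigma^2C^{-1}-\Pi\|\le2\sqrt\eta$.*

*Proof.* Let $\Psi=\sigma^2C^{-1}=(I+\Phi)^{-1}$. We have $\Psi^2\preceq\Psi$ and $(I-\Psi)^2\preceq I-\Psi\preceq\Phi$. For $y\parallel x^*$, this gives $\|y-\Psi y\|^2\le\eta\|y\|^2$.

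For any $x=x_\parallel+x_\perp$, Eq. (18) gives

$$
x^{\mathrm T}\Phi x\ge\tfrac12x_\perp^{\mathrm T}\Phi x_\perp-x_\parallel^{\mathrm T}\Phi x_\parallel\ge\frac{\|x_\perp\|^2}{2\eta}-\|x\|^2.
$$

For $y\perp x^*$, we deduce

$$
\|\Psi y\|^2\le y^{\mathrm T}\Psi y=\max_x\big(2y^{\mathrm T}x_\perp-\|x\|^2-x^{\mathrm T}\Phi x\big)\le2\eta\|y\|^2.
$$

Combining the two cases gives $\|\Psi-\Pi\|\le\sqrt{3\eta}$. ∎

### 4.3. Recovering the solution

Let $\mathbf e_j$ be the unit vector of measurement $(j,1,1)$. Since $\mathbf e_j^{\mathrm T}x^*=\hat z_j$, we have

$$
\pi_j:=\mathbf e_j^{\mathrm T}\Pi\,\mathbf e_0=\frac{\hat z_j}{\|x^*\|^2},\qquad z_j=\frac{\pi_j}{\pi_0}.
$$

Moreover, $|\hat z_j|\le\kappa\sqrt N$ and $\|x^*\|^2\le c\kappa^2N^2$. If $\theta=\varepsilon/(c_2\kappa^3N^3)$ with $c_2$ large, knowing $\pi_0$ and $\pi_j$ within $2\theta$ therefore determines $z_j$ within $\varepsilon$. We take $\eta=\theta^2/4$. By Lemma 3, it remains to find $\sigma^2\mathbf e_j^{\mathrm T}C^{-1}\mathbf e_0$ within $\theta$.

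For the first claim, let $x$ be a solution to accuracy $\theta$ with $y=\mathbf e_0$. Since $C\succeq\sigma^2I$, we have

$$\|\sigma^2x-\sigma^2C^{-1}\mathbf e_0\|\le\theta,$$

which gives all the required quantities at once.

For the second claim, we use the data vectors $y_\pm=\sigma\theta^{-1/2}(\mathbf e_0\pm\mathbf e_j)$. The determinant cancels in the difference

$$
\ln\mathcal L(y_-)-\ln\mathcal L(y_+)=\tfrac12\big(\chi^2(y_+)-\chi^2(y_-)\big)=\frac{2\sigma^2}{\theta}\,\mathbf e_j^{\mathrm T}C^{-1}\mathbf e_0 .
$$

Errors of $\pm1$ in the two evaluations thus give an error of at most $\theta$. We do this for the chosen index and for $j=0$. The polynomial bounds follow from Eq. (17), which completes the proof of Theorem 2. ∎

## 5. Application to common noise models

**Quasiperiodic systematics.** For HD 136352, Delisle et al. (2020) used a damped daily cosine and an undamped yearly cosine. When the daily amplitude is nonzero, this kernel is rough, and $S$ is a positive sum of two Lorentzians. Theorem 1 then gives a cost that is linear up to logarithmic factors, for any assignment of calibrations. The same holds for every fixed sum of damped cosines with positive amplitudes.

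**Filtered noise.** High-pass and notch filters create spectral zeros. For instance,

$$
k(\Delta)=2e^{-2|\Delta|}-e^{-|\Delta|},\qquad S(\omega)=\frac{6\omega^2}{(1+\omega^2)(4+\omega^2)}.
$$

This kernel is rough with $q=1$, and is covered by the multilevel solver.

**Stellar variability.** The harmonic oscillator kernel of Foreman-Mackey et al. (2017) and the Matérn 3/2 and 5/2 kernels are smooth. So are the kernels designed by Delisle et al. (2022) to model a process jointly with its derivative. Theorem 2 applies to each of them.

The proof of Theorem 2 also applies to any covariance kernel such that $k''$ is Lipschitz, $k''(0)<0$, and $k$, $k'$, $k''$ decay exponentially. This includes the squared exponential kernel and the quasiperiodic kernel of Haywood et al. (2014).

## 6. Conclusion

We have studied whether the calibration groups of the S+LEAF model need to stay close to the diagonal. For the S+LEAF representation itself, arbitrary groups cannot be allowed (Proposition 1). For approximate solving and the $\chi^2$, the answer depends only on $k'(0^+)$. With a fixed rough kernel, arbitrary groups can be handled at almost linear arithmetic cost (Theorem 1). With a fixed smooth kernel, a subquadratic solver with logarithmic dependence on the numerical parameters would give a subquadratic solver for general polynomially conditioned sparse systems (Theorem 2).

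These are worst-case statements. Theorem 2 is a reduction rather than an unconditional bound on running time, and its instances have clustered times and a high signal-to-noise ratio. Theorem 1 assumes exact arithmetic, its constants depend on the kernel, and we have not implemented it. It provides differences of log-likelihoods at fixed noise parameters, as needed for periodograms and orbital fits. The cost of computing the determinant accurately with a rough kernel remains open.

## Appendix A: Lower bound for S+LEAF representations

In this appendix, we prove Proposition 1. There exist $\alpha>0$ and arbitrarily large simple 3-regular graphs in which every set $V$ of at most half the vertices has at least $\alpha|V|$ outgoing edges (Bollobás 1988). We give vertex $\mu$ of such a graph three measurements, at times $\mu R$, $\mu R+h$, and $\mu R+2h$. Each edge pairs one measurement from each endpoint, so that every measurement is used once. We set $\sigma_i=1$ and $\tau_g^2=k_{\rm d}(0)$.

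Let $\mathcal G$ be the 3-regular graph on the measurements formed by these pairs and by one triangle per original vertex. For a small constant $h$ and a large constant $R$, a bound on row sums gives

$$\|C-UU^{\mathrm T}-C_0\|\le k_{\rm d}(0)/4,$$

where the off-diagonal part of $C_0$ is $k_{\rm d}(0)$ times the adjacency matrix of $\mathcal G$.

Fix any ordering, and cut it after position $l$, with $n/3\le l\le2n/3$. Suppose that $\beta$ edges of $\mathcal G$ cross the cut. At most $\beta/2$ triangles are split. Moving the minority vertex of each split triangle to the other side does not increase the number of crossing edges. It produces a cut of the original graph with at least $n/9-\beta/6$ vertices on each side. Thus $\beta\ge\alpha(n/9-\beta/6)$, and $\beta\ge n/c$.

Since $\mathcal G$ has degree three, we can greedily select at least $\beta/13$ crossing edges, no two of which share an endpoint or are joined by an edge. Their endpoints define a submatrix of $C_0$ equal to $k_{\rm d}(0)I$.

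Let $\tilde C$ be an S+LEAF matrix with $\|\tilde C-C\|\le k_{\rm d}(0)/2$. The corresponding submatrix of $\tilde C-UU^{\mathrm T}$ is within $3k_{\rm d}(0)/4$ of $k_{\rm d}(0)I$, so it is invertible. The block of $\tilde C$ with rows $i>l$ and columns $j\le l$ therefore has rank at least $n/c-O(1)$.

On the other hand, the rank of this block is at most

$$r+\#\{i>l:\ i-b_i\le l\}.$$

The sum of the last term over all $l$ is at most $\sum_ib_i=n\overline b$. Averaging over $n/3\le l\le2n/3$ gives $r+3\overline b\ge n/c-O(1)$, which proves the proposition. ∎

## Appendix B: Local correction for spectral zeros

In this appendix, we prove Lemma 1. If $q=0$, we take $w=f$. Otherwise, we translate $J$ to $[0,\ell]$, with $0<\ell\le2$, and let $\mathcal E$ be the space of real solutions of $Q(-\partial)e=0$. Norms without subscript are taken in $L^2(J)$.

There is a constant $c_0$, independent of $\ell$, such that

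$$
\max_Je^2\le\frac{c_0}{\ell}\|e\|^2,\qquad\|e'\|\le\frac{c_0}{\ell}\|e\|\qquad(e\in\mathcal E). \tag{B.1}
$$

Indeed, $s\mapsto e(\ell s)$ solves a monic linear differential equation of order $q$ on $[0,1]$, whose coefficients extend continuously to $\ell=0$. A solution with initial data of unit norm has a nonzero $L^2$ norm. The set of such initial data and of $\ell\in[0,2]$ is compact, which gives Eq. (B.1) after rescaling.

We set $\delta=\ell/(4c_0m)$ and define, on $J$,

$$
\psi(t)=\min\big(1,\ \operatorname{dist}(t,Z\cup\{0,\ell\})/\delta\big).
$$

The set where $\psi<1$ has length at most $2m\delta=\ell/(2c_0)$. By Eq. (B.1), we have $\int_J\psi e^2\ge\frac12\|e\|^2$ for all $e\in\mathcal E$. There is therefore a unique $e_0\in\mathcal E$ such that

$$
\int_J\psi\,e_0\,e=\int_Jf\,e\qquad\text{for all }e\in\mathcal E .
$$

Taking $e=e_0$, and using $f(0)=0$, gives $\|e_0\|\le2\|f\|\le2\ell\|f'\|$. It follows that

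$$
\|(\psi e_0)'\|\le\Big(\frac1\delta+\frac{c_0}\ell\Big)\|e_0\|\le cm\|f'\|.
$$

Let $\tilde f=f-\psi e_0$, extended by zero outside $J$. This function agrees with $f$ on $Z$, is orthogonal to $\mathcal E$, and satisfies $\|\tilde f\|_{H^1}\le cm\|f\|_{H^1}$.

Let $\gamma$ be the solution of $Q(\partial)\gamma=0$ with $\gamma^{(q-1)}(0)=1$ and all lower derivatives zero at the origin. We set

$$
w(t)=\int_{-\infty}^t\gamma(t-s)\,\tilde f(s)\,ds,
$$

so that $Q(\partial)w=\tilde f$. The function $w$ vanishes for $t\le0$. It also vanishes for $t\ge\ell$, because $s\mapsto\gamma(t-s)$ belongs to $\mathcal E$.

Differentiating under the integral gives $\|w^{(j)}\|\le c\|\tilde f\|$ for $j<q$. The equation $Q(\partial)w=\tilde f$ and its first derivative then bound $\|w^{(q)}\|$ and $\|w^{(q+1)}\|$ by $c\|\tilde f\|_{H^1}$. Hence $\|w\|_{H^{q+1}}\le cm\|f\|_{H^1}$. ∎
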